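# No Better Than Grid Search: A Sharp Noise Threshold for Learning Shallow Quantum Models from Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy training of a variational quantum model can be described by correlational statistical queries, whose answers carry an adversarial error of size at most $\tau$. In this framework, Anschuetz and Kiani showed that learning a single-qubit measurement after a lattice circuit takes $2^{\Omega(l)}$ queries, where $l$ is the number of qubits in the reverse light cone. Here, we determine how far this bound can be improved, for inputs forming a 2-design and circuits of at most polynomial depth $L$. The cost is set by the *spacetime volume* $V=lL$ of the light cone. For every fixed $\beta<1/2$ and every relative tolerance $4^{-\beta l}\le\tau\le 1/20$, the worst-case query complexity is $\exp(\Theta(V\log V))$. Grid search over the parameters is therefore optimal up to a constant in the exponent. For $\beta>1/2$, the complexity collapses to $O(V^2)$. The lower bound is superpolynomial at depths too small for barren plateaus, where the earlier bound is polynomial. For Haar random gates, at tolerance inverse polynomial in $L$ and before the light cone wraps around the lattice, we prove a lower bound of $\exp(V/\operatorname{polylog}V)$. We also show that weight-shared quantum convolutional neural networks on $n$ qubits have worst-case query complexity $n^{\Theta(\log n)}$ at inverse polynomial tolerance.

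## 1 Introduction

Any model with finitely many bounded parameters can be trained by evaluating its loss on a fine grid. Gradient methods are valuable because they usually need far fewer evaluations. For variational quantum models every evaluation is noisy, and it is natural to ask how much of this saving survives.

Anschuetz and Kiani [1] studied the question using statistical queries (SQs) [2], which capture common first and second order optimizers in the presence of bounded noise. They observed that a lattice circuit can turn a single-qubit measurement into exponentially many orthogonal Pauli operators in its reverse light cone. A light cone of $l$ qubits then forces $2^{\Omega(l)}$ queries. This argument cannot give more than $4^l$, the dimension of the space of observables involved. In particular, it gives only a polynomial bound when $l=O(\log n)$, which is the regime where such circuits are free of barren plateaus [1, 3].

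Here, we show that the true complexity is much larger. Until the precision of the queries approaches the inverse of the local Hilbert space dimension, every gate in the light cone contributes a factor of $V^{\Theta(1)}$ to the cost, just as it does in grid search. Past that precision, polynomially many queries suffice. These statements concern worst-case targets, 2-design inputs and polynomial depth. We then give lower bounds, over narrower ranges of tolerance, for classical inputs, for Haar random targets, and for the other model classes of [1].

## 2 Results

### 2.1 Preliminaries

We place $n$ qubits on a periodic $d$-dimensional cubic lattice of even side length. Layer $t$ of a checkerboard circuit has $d$ sublayers. The $i$th sublayer applies arbitrary two-qubit gates to the pairs $\{x,x+e_i\}$ with $x_i\equiv t \pmod 2$. The targets are the observables
$$M=U^\dagger Z_0U,$$
where $U$ has $L$ layers. The reverse light cone of $Z_0$ contains $l$ qubits and $\Theta(V)$ gates, where
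$$l=\min(2L,n^{1/d})^d,\qquad V=lL .$$

We use the normalized inner product $\langle A,B\rangle=\operatorname{Tr}(A^\dagger B)/\operatorname{Tr}I$ and its norm $\|\cdot\|_2$. A quantum correlational statistical query [1] submits an observable $O$ with $\|O\|\le1$ and receives an estimate of $\mathbb E_\rho[\operatorname{Tr}(O\rho)\operatorname{Tr}(M\rho)]$. If the inputs $\rho$ form a 2-design, this expectation is $C_{\max}\langle O,M\rangle$, where $C_{\max}=1/(2^n+1)$ is the mean square value of every target. As in [1], we measure tolerance in units of $C_{\max}$. A query of tolerance $\tau$ thus returns an arbitrary number within $\tau$ of $\langle O,M\rangle$.

A learner *succeeds* if it outputs $\widehat M$ with $\|\widehat M-M\|_2\le1/2$. We write $Q(\tau)$ for the least number of queries with which a randomized, adaptive learner succeeds with probability $2/3$, for every target and every valid oracle. Running time is unrestricted.

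The bounds of [1] use the SQ dimension [4], which is a second moment method. Nietner [5] extended Feldman's more general characterization [6] to these oracles. Related work treats output distributions, states and processes of random circuits [5, 7, 8]. It gives bounds singly exponential in the depth or width, and doubly exponential bounds for Haar random unitaries. Shallow circuits can be learned efficiently from samples in several settings [9], which does not conflict with SQ lower bounds. Table 1 compares our results with [1].

| Setting | Lower bound in [1] | This work | Tolerance in this work |
|---|---|---|---|
| Lattice circuit | $2^{\Omega(l)}$ | $\exp(\Theta(V\log V))$ | $\tau\ge4^{-\beta l}$, $\beta<1/2$ |
| Lattice circuit | none | $O(V^2)$ | $\tau\le c\,4^{-l/2}$ |
| Lattice circuit, Haar random gates | none | $\ge\exp(V/\operatorname{polylog}V)$ | $\tau\ge L^{-O(1)}$ |
| Single-qubit gates, global measurement | $2^{\Omega(n)}$ | $n^{(1+o(1))n}$ | $\tau\ge\exp(-n^{o(1)})$ |
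| Depth $\lceil\log_2n\rceil$, any connectivity | $2^{\Omega(n)}$ | $n^{\Theta(n)}$ | $\tau\ge\exp(-n^{o(1)})$ |
| Single-qubit gates, unitary learning | $2^{\Omega(n)}$ | $n^{(3/2+o(1))n}$ | $\tau\ge\exp(-n^{o(1)})$ |
| Weight-shared QCNN | none | $n^{\Theta(\log n)}$ | $\tau\ge n^{-c\log n}$ |

**Table 1.** Query complexity on 2-design inputs, for $\tau\le1/20$. Restrictions on the depth appear in the theorems. The $2^{\Omega(n)}$ bounds of [1] also cover exponentially small tolerances, which our bounds in those rows do not.

### 2.2 An All-or-Nothing Transition for Lattice Circuits

Below, $d$ and $C\ge1$ are fixed and $L$ is sufficiently large. Implied constants may depend on $d$, $C$ and $\beta$.

**Theorem 2.1 (Grid search is optimal up to a sharp threshold).** *Let $L\le n^C$, and let the inputs form a 2-design.*

1. *If $\beta\in(0,1/2)$ is fixed and $4^{-\beta l}\le\tau\le1/20$, then $Q(\tau)=\exp(\Theta(V\log V))$.*
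2. *There is an absolute constant $c>0$ such that $Q(\tau)=O(V^2)$ whenever $\tau\le c\,4^{-l/2}$.*

The second moment bound has order $\tau^24^l$, which suggests that the exponent falls steadily to zero as $\beta$ approaches $1/2$. Theorem 2.1 confirms the location of this threshold, but shows that the exponent has the same, larger order for every $\beta<1/2$. The factor $\log V$ requires a growing number of gate choices, since a fixed finite gate set generates only $\exp(O(V))$ targets.

For $2L\le n^{1/d}$, the complexity in the hard regime is $L^{\Theta(L^{d+1})}$. This is superpolynomial in $n$ as soon as
$$L=\omega\big((\log n/\log\log n)^{1/(d+1)}\big).$$
The bound of [1] becomes superpolynomial only at $L=\omega((\log n)^{1/d})$.

### 2.3 Classical Inputs and Typical Targets

The hardness persists for general statistical queries, and hence for arbitrary bounded loss functions, when the data are classical. Let $x$ be uniform in $\{0,1\}^n$, and let the label $\sigma\in\{\pm1\}$ be the outcome of measuring $M$ on $|x\rangle$. A query is now any function $\chi(x,\sigma)\in[-1,1]$, whose mean is returned to *absolute* error $\tau$.

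**Theorem 2.2 (Arbitrary statistical queries on classical inputs).** *Let $L\le n^C$. There is $c=c(d,C)>0$ such that, for $2^{-cl}\le\tau\le1/20$, learning $f(x)=\langle x|M|x\rangle$ to $L^2$ error $1/2$ has worst-case query complexity $\exp(\Theta(V\log V))$.*

The hard targets in these two theorems are specially constructed. Typical targets are nearly as hard, at a coarser tolerance.

**Theorem 2.3 (Haar random targets).** *Let $2L\le n^{1/d}$ and $L^{-C}\le\tau\le1/20$. Let the inputs form a 2-design, and let the gates be independent and Haar random. There is a valid oracle against which every learner making at most $\exp(V/(\log V)^{20d+1})$ queries succeeds with probability $o(1)$.*

### 2.4 Other Variational Models

We next consider the three remaining classes in Table 2 of [1]. In unitary learning, a query is a unitary $O$ and the oracle estimates $\operatorname{Re}\langle O,U\rangle$.

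**Theorem 2.4 (Product and logarithmic depth circuits).** *Let the inputs form a 2-design, and let $\exp(-n^{o(1)})\le\tau\le1/20$. Then $Q(\tau)$ equals:*

1. *$n^{(1+o(1))n}$ for single-qubit gates followed by the measurement $Z^{\otimes n}$;*
2. *$n^{\Theta(n)}$ for $\lceil\log_2n\rceil$ layers of one- and two-qubit gates with arbitrary connectivity, followed by a single-qubit measurement;*
3. *$n^{(3/2+o(1))n}$ for learning a product of single-qubit unitaries.*

Finally, consider the quantum convolutional neural network (QCNN) [10] in the form simulated in [1]. Each level applies one shared two-qubit gate to all neighboring pairs on a ring, in two sublayers. It then measures every second qubit, without feed-forward. The last qubit is measured in the $Z$ basis. This model has $O(\log n)$ parameters and only polynomially many Clifford settings, so the Clifford constructions of [1] cannot show it to be hard.

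**Theorem 2.5 (Weight-shared QCNNs).** *Let $n$ be a large power of two, and let the inputs form a 2-design. There is $c>0$ such that $Q(\tau)=n^{\Theta(\log n)}$ for $n^{-c\log n}\le\tau\le1/20$.*

## 3 Discussion

The size of the light cone and its spacetime volume play different roles in noisy training. The size $l$ fixes the precision at which a general-purpose learner becomes query efficient. The volume $V$ fixes the cost of working at any substantially lower precision. Theorem 2.1 shows that the lattice bound of [1] can be raised to $\exp(\Theta(V\log V))$ and no further, and that no superpolynomial bound holds for $\beta>1/2$.

Our results have the usual limitation of the SQ framework: the error is adversarial. They describe bounded systematic error, whereas unbiased shot noise can be reduced below the threshold by $2^{O(l)}$ repetitions. Our upper bounds count queries and do not give efficient running times. We do not resolve the window between $\tau=2^{-(1-o(1))l}$ and $\tau=c2^{-l}$. We also do not locate the threshold for classical inputs or for Haar random targets, and Theorem 2.3 leaves a polylogarithmic gap in the exponent.

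## 4 Methods

### 4.1 Query Lower Bounds from High Moments

We use the standard argument in which the oracle answers zero whenever it may [2, 5, 6]. It applies in any real inner product space.

**Lemma 4.1.** *Let $M$ be a random target, let $\tau\le1/20$, and let $G$ be an event on which $\|M\|_2^2\ge0.4$. Suppose that*
$$\Pr[G\text{ and }|\langle O,M\rangle|>\tau]\le\delta\quad\text{whenever }\|O\|_2\le1 .$$
*Against an oracle that answers zero whenever this is valid, a learner making $N$ queries succeeds with probability at most $\Pr[G^c]+(N+1)\delta$.*

*Proof.* Fix the learner's coins. On all-zero answers it makes fixed queries $O_1,\dots,O_N$ and returns a fixed $\widehat M$. If the actual run differs, then $|\langle O_i,M\rangle|>\tau$ for some $i$. If it does not differ, succeeds, and $G$ holds, then $M$ is within $1/2$ of the line through $\widehat M\neq0$. The unit vector on that line then has overlap at least $\sqrt{0.15}>\tau$ with $M$. Take a union bound. ∎

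Call a random vector $v$ in a real or complex inner product space *$(r,\kappa)$-flat* if
$$(\mathbb E|\langle c,v\rangle|^r)^{1/r}\le\kappa\|c\|\quad\text{for every }c .$$
By Markov's inequality, an $(r,\kappa)$-flat target satisfies the hypothesis of Lemma 4.1 with $\delta=(\kappa/\tau)^r$. Flatness tensorizes, by an argument familiar from hypercontractivity.

**Lemma 4.2.** *Let $r\ge2$. If $v$ and $v'$ are independent, and are $(r,\kappa)$-flat and $(r,\kappa')$-flat respectively, then $v\otimes v'$ is $(r,\kappa\kappa')$-flat.*

*Proof.* Write $c=\sum_je_j\otimes c_j$ with the $e_j$ orthonormal. Averaging over $v$ gives
$$\mathbb E|\langle c,v\otimes v'\rangle|^r\le\kappa^r\,\mathbb E\Big(\sum_j|\langle c_j,v'\rangle|^2\Big)^{r/2}.$$
The triangle inequality in $L^{r/2}$ bounds the right side by $(\kappa\kappa'\|c\|)^r$. ∎

### 4.2 Moments of Order Larger Than the Depth

For Theorem 2.1 we need a target with $\kappa=2^{-(1-\varepsilon)l}$ and $r=\Omega(L\log L)$. By Lemma 4.2, it suffices to build one on small patches. Working on patches is familiar from low-depth unitary designs [11]. However, the design constructions we know [11, 12, 13] spend depth at least proportional to the moment order, which would cap the exponent at $O(V)$.

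We instead use random diagonal circuits, which have also been used to generate state designs [14]. Averaging a $2k$th moment over one uniform angle forces two integer sums of $k$ terms to agree exactly. Such a constraint can carry $\Omega(\log k)$ bits, as in the coin weighing problem of Erdős and Rényi [15]. Distinct sums in turn give moment bounds, as in Rudin's work on lacunary series [16].

The difficulty is that good weighing schemes are unstructured tables, and are expensive to evaluate. We therefore use a very small table and multiply each of its outputs by many cheap monomials in the other bits. A rank argument shows that this multiplies the exponent of the failure probability by a constant fraction of the number of monomials. Complete proofs follow in the Supplemental Information.

## References

[1] E. R. Anschuetz and B. T. Kiani, *Beyond barren plateaus: quantum variational algorithms are swamped with traps*, arXiv:2205.05786.

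[2] M. Kearns, *Efficient noise-tolerant learning from statistical queries*, J. ACM 45 (1998).

[3] J. Napp, *Quantifying the barren plateau phenomenon for a model of unstructured variational ansätze*, arXiv:2203.06174.

[4] A. Blum et al., *Weakly learning DNF and characterizing statistical query learning using Fourier analysis*, STOC 1994; B. Szörényi, *Characterizing statistical query learning: simplified notions and proofs*, ALT 2009.

[5] A. Nietner, *Unifying (quantum) statistical and parametrized (quantum) algorithms*, arXiv:2310.17716.

[6] V. Feldman, *A general characterization of the statistical query complexity*, COLT 2017.

[7] A. Nietner et al., *On the average-case complexity of learning output distributions of quantum circuits*, arXiv:2305.05765.

[8] C. Wadhwa and M. Doosti, arXiv:2310.02075 and arXiv:2405.12085.

[9] H.-Y. Huang et al., *Learning shallow quantum circuits*, arXiv:2401.10095; S. Arunachalam, Q. Huang and M. Sinha, *Learning random quantum circuits and the emergence of pseudorandomness*, arXiv:2609.39821.

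[10] I. Cong, S. Choi and M. D. Lukin, *Quantum convolutional neural networks*, Nat. Phys. 15 (2019).

[11] T. Schuster, J. Haferkamp and H.-Y. Huang, *Random unitaries in extremely low depth*, arXiv:2407.07754.

[12] C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger and X. Tan, *Incompressibility and spectral gaps of random circuits*, arXiv:2406.07478.

[13] T. Baer and J. Haah, *Random unitary circuits with constant spectral gap*, arXiv:2607.20919.

[14] Y. Nakata, M. Koashi and M. Murao, *Generating a state t-design by diagonal quantum circuits*, New J. Phys. 16 (2014).

[15] P. Erdős and A. Rényi, *On two problems of information theory*, Publ. Math. Inst. Hungar. Acad. Sci. 8 (1963).

[16] W. Rudin, *Trigonometric series with gaps*, J. Math. Mech. 9 (1960).

[17] M. C. Caro et al., *Generalization in quantum machine learning from few training data*, Nat. Commun. 13 (2022).

[18] P. Erdős, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc. 51 (1945).

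[19] N. Sauer, *On the density of families of sets*, J. Combin. Theory A 13 (1972).

[20] B. O'Gorman, W. J. Huggins, E. G. Rieffel and K. B. Whaley, *Generalized swap networks for near-term quantum computing*, arXiv:1905.05118.

[21] J. J. Vartiainen, M. Möttönen and M. M. Salomaa, *Efficient decomposition of quantum gates*, Phys. Rev. Lett. 92 (2004).

[22] R. Oliveira, O. C. O. Dahlsten and M. B. Plenio, *Generic entanglement can be generated efficiently*, Phys. Rev. Lett. 98 (2007).

---

# Supplemental Information

## A Upper Bounds for Lattice Circuits

Round each of the $O(V)$ gates in the light cone to accuracy a small multiple of $\eta/V$. This changes $M$ by at most $\eta$ in operator norm. The targets therefore have an $\eta$-net, consisting of targets, of size $\exp(O(V\log(V/\eta)))$. This covering bound is standard [17].

**Grid search.** Query every element of a $1/10$-net, and output the one with the largest answer. Some element has overlap at least $1-1/200$ with $M$. For $\tau\le1/20$, the output therefore has overlap at least $1-1/200-1/10$, and so has squared error at most $0.21<1/4$. This proves the upper bound in Theorem 2.1(1).

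For Theorem 2.2, query $\sigma g(x)$ for the diagonal $g$ of each net element. This estimates $\|g\|^2-2\langle g,f\rangle$ to within $2\tau$. The minimizer of the estimates has $\|g-f\|^2\le1/100+4\tau\le0.21$.

**Proof of Theorem 2.1(2).** Let $\Gamma=\sum_Pg_PP$, where $P$ ranges over the Pauli strings in the light cone and the $g_P$ are independent standard Gaussians. This is a GUE matrix of size $2^l$ with entries of variance $2^l$. Hence $\mathbb E\|\Gamma\|\le C_02^l$ for an absolute constant $C_0$. Set $O=\Gamma/(4C_02^l)$ if this has operator norm at most one, and $O=0$ otherwise. Put $\tau_0=2^{-l}/(48C_0)$.

Let $\Delta$ be a fixed Hermitian operator in the light cone with $\|\Delta\|_2>1/2$. Then $\langle\Gamma,\Delta\rangle$ is Gaussian with variance $\|\Delta\|_2^2$, and its modulus exceeds $1/4$ with probability at least $0.6$. Truncation occurs with probability at most $1/4$. Therefore
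$$\Pr[|\langle O,\Delta\rangle|>3\tau_0]\ge1/3 .$$

A $\tau_0$-net has size $\exp(O(V^2))$. Make $O(V^2)$ independent queries distributed as $O$. With probability at least $2/3$, every net element $M'$ with $\|M'-M\|_2>1/2$ satisfies $|\langle O,M'-M\rangle|>3\tau_0$ for some query. Output any net element whose predicted answers are all within $2\tau_0$ of the answers received. For $\tau\le\tau_0$, the nearest net element qualifies and no distant one does. ∎

## B Random Phases with Small High Moments

Fix a power of two $b\ge16$ and an integer $u\ge2b+2$. Implied constants in this section depend on $b$ and $u$. For a large integer $h$, put
$$k=2^h,\qquad m=bh,\qquad q=16bk,\qquad J=\frac{k}{2b},\qquad s=Jm=\frac{hk}{2}.$$
Bits take values in $\{\pm1\}$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Vectors in this section carry the unnormalized Euclidean norm.

### B.1 One Block

**Lemma B.1 (Coin weighing).** *There is a map $\phi:\{\pm1\}^m\to\{\pm1\}^q$ such that, for every $c\in\mathbb C^{2^m}$ and uniform $\theta\in\mathbb T^q$,*
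$$\Pr\Big[\Big|\sum_yc_ye^{i\theta\cdot\phi(y)}\Big|>k\|c\|\Big]\le2^{-2s}.$$

*Proof.* We first find $\phi$ such that $\phi(y_1)+\dots+\phi(y_k)$ determines the multiset $\{y_1,\dots,y_k\}$. A failure gives a nonzero integer vector $a$ with $\|a\|_1\le2k$ and $\sum_ya_y\phi(y)=0$. There are at most $(2^m\cdot4k)^j\le2^{2mj}$ such vectors with support size $j$, where $1\le j\le2k$.

Choose $\phi$ uniformly at random. The Erdős–Littlewood–Offord inequality [18] says that a randomly signed sum of $j$ nonzero reals vanishes with probability at most $2^{-j}\binom{j}{\lfloor j/2\rfloor}\le(j+1)^{-1/2}$. By concavity, $\log_2(j+1)\ge jh/(2k)$ for $j\le 2k$. All $q$ coordinates therefore vanish with probability at most
$$(j+1)^{-q/2}\le2^{-4mj}.$$
Since $\sum_{j\ge1}2^{-2mj}<1$, a suitable $\phi$ exists.

In the $k$th power of $\sum_yc_ye^{i\theta\cdot\phi(y)}$, distinct multisets now give orthogonal characters of $\mathbb T^q$. Every multinomial coefficient is at most $k!$, so the $2k$th absolute moment is at most $k!\,\|c\|^{2k}$. Markov's inequality bounds the required probability by $k!/k^{2k}\le k^{-k}=2^{-2s}$. ∎

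### B.2 Amplification

Split $y\in\{\pm1\}^s$ into blocks $y^{(1)},\dots,y^{(J)}$ of length $m$. For a prefix $x$ consisting of the first $j-1$ blocks, set
$$\theta_j(x)=\sum_{|S|=u}x_S\,\theta_{j,S},\qquad x_S=\prod_{i\in S}x_i .$$
Here $S$ ranges over sets of prefix coordinates, and the $\theta_{j,S}\in\mathbb T^q$ are independent and uniform. Define
$$\Phi(y)=\sum_{j=1}^J\theta_j\big(y^{(1)},\dots,y^{(j-1)}\big)\cdot\phi\big(y^{(j)}\big)\in\mathbb T .$$
The function $\Phi$ is integer-linear in the angles. Consequently $-\Phi$, $2\Phi$, and the difference of two independent copies of $\Phi$ all have the law of $\Phi$.

**Proposition B.2 (Flat phases).** *For large $h$, the vector $(e^{i\Phi(y)})_y\in\mathbb C^{2^s}$ is $(r,\kappa_0)$-flat, with $r=\Omega(ks^u)$ and $\kappa_0=2^{1+3s/b}$.*

*Proof.* Choose $\gamma\in(0,1/2)$ with binary entropy $1/b$. Put $w=\lfloor\gamma s\rfloor$ and $\varrho=\binom wu=\Omega(s^u)$.

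*Large sets of prefixes see many independent angles.* We have $\sum_{i\le w}\binom si\le2^{s/b}$. By the Sauer–Shelah lemma [19], a set of more than $2^{s/b}$ prefixes therefore realizes every sign pattern on some $w$ coordinates. The $\varrho$ monomials of degree $u$ in these coordinates are linearly independent on that set. So the set contains $\varrho$ prefixes whose integer vectors $(x_S)_S$ are linearly independent over $\mathbb R$.

For any fixed tuple with this independence property, the map from $(\theta_{j,S})_S$ to the $\varrho$ values $\theta_j(x)$ is a surjective homomorphism of tori. Those values are thus independent and uniform.

*Summing out one block at a time.* Fix $\|c\|=1$, and let $F=\sum_yc_ye^{i\Phi(y)}$. Start with $c_J=c$. For $j=J,\dots,1$, given a vector $c_j$ indexed by the first $j$ blocks, put
$$c_j'(x)=\sum_{y\in\{\pm1\}^m}c_j(x,y)\,e^{i\theta_j(x)\cdot\phi(y)}.$$
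We always have $|c'_j(x)|\le2^{m/2}\|c_j(x,\cdot)\|$. Call $x$ *bad* if $|c'_j(x)|>k\|c_j(x,\cdot)\|$. Say that step $j$ *fails* if more than $2^{s/b}$ prefixes are bad.

- If step $j$ fails, set $c_{j-1}=c_j'$. Then $\|c_{j-1}\|\le2^{m/2}\|c_j\|$.
- Otherwise, obtain $c_{j-1}$ from $c'_j$ by setting the bad entries to zero. Then $\|c_{j-1}\|\le k\|c_j\|$. By Cauchy–Schwarz, the deleted entries have total modulus at most $2^{m/2+s/(2b)}\|c_j\|$.

All factors that remain to be applied have modulus one. So $|F|$ is at most $|c_0|$ plus the total modulus of all deleted entries.

Suppose that at most $J/b$ steps fail. Then every $\|c_j\|$ is at most $k^J2^{mJ/(2b)}=2^{3s/(2b)}$. Since $m$ and $\log J$ are $o(s)$,
$$|F|\le\big(1+J2^{m/2+s/(2b)}\big)2^{3s/(2b)}\le2^{3s/b}.$$

*Failures are rare.* Condition on the angles of the blocks after $j$. This fixes $c_j$ and the outcomes of all previous steps. If step $j$ fails, then some tuple of $\varrho$ prefixes with independent monomial vectors consists entirely of bad prefixes. There are at most $2^{s\varrho}$ tuples. By independence and Lemma B.1, each is entirely bad with probability at most $2^{-2s\varrho}$. The conditional failure probability is therefore at most $2^{-s\varrho}$.

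Set $r=\varrho J/b=\Omega(ks^u)$. More than $J/b$ steps fail with probability at most $2^{J-sr}$. Since $|F|\le2^{s/2}$ always,
$$\mathbb E|F|^r\le2^{3sr/b}+2^{J-sr/2}\le\kappa_0^r .\qquad∎$$

### B.3 Implementation on a Line

A *segment* is a line of $\xi=1+s+s/b$ qubits. It holds a control bit $z$, data bits $y\in\{\pm1\}^s$, and scratch bits $\alpha\in\{\pm1\}^{s/b}$. The scratch bits are not assumed to be initialized.

**Proposition B.3 (Order $D\log D$ in depth $D$).** *For every large $D$, one can choose $h$, tending to infinity with $D$, so that $r=\Omega(D\log D)$, $\xi=O(D^{1/u})$, and the following holds. There is a random nearest-neighbor circuit $W$ of depth at most $D$ on a segment, with*
$$W|z,y,\alpha\rangle=e^{i\Psi(z,y,\alpha)}|z,y,\alpha\rangle,$$
*such that for each fixed $\alpha$, the functions $\Psi(1,\cdot,\alpha)$ and $\Psi(-1,\cdot,\alpha)$ are independent copies of $\Phi$.*

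*Proof.* Consider the $2Jq$ sign-valued functions $z^e\phi_t(y^{(j)})$, where $e\in\{0,1\}$, $j\le J$ and $t\le q$. Divide them into $\lceil2q/h\rceil$ batches of at most $s/b=hJ$ functions. Within a batch, assign each function its own scratch bit $a$. Process each batch in three steps.

1. Multiply each scratch bit by its assigned function.
2. For each such bit $a$, and each $u$-subset $S$ of the coordinates preceding its block $j$, apply $\exp(i\theta^e_{j,S,t}Z_aZ_S)$ with an independent uniform angle.
3. Undo the first step.

The resulting unitary is diagonal. For fixed $\alpha$, the coefficient of $y_S\phi_t(y^{(j)})$ in its phase is $\vartheta+z\vartheta'$. Here $\vartheta$ and $\vartheta'$ equal $\theta^0_{j,S,t}$ and $\theta^1_{j,S,t}$ up to fixed signs. The angles $\vartheta+\vartheta'$ and $\vartheta-\vartheta'$ are independent and uniform in $\mathbb T$, which gives the stated law.

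It remains to bound the depth. Each multiplication acts on at most $m+2$ qubits, and any unitary on that many qubits is a product of $O(4^m)$ two-qubit gates [21]. Routing one gate costs depth $O(s)$. Steps 1 and 3 thus have depth
$$O(s^24^m)=O(s^2k^{2b})=O(s^u).$$

For fixed $u$, any unordered collection of gates on distinct $(u+1)$-subsets of a line of $\xi$ qubits can be applied in depth $O(\xi^u)$ [20]. The order of the qubits can then be restored in depth $O(\xi)$. So step 2 also has depth $O(s^u)$.

The total depth is at most $D_h=C_1ks^u/h$ for a constant $C_1$. We have $\log D_h=\Theta(h)$, $r=\Omega(hD_h)$, $\xi=O(D_h^{1/u})$ and $D_{h+1}=O(D_h)$. Take the largest $h$ with $D_h\le D$. ∎

## C Lower Bounds for Lattice Circuits

Write $H$ for the Hadamard matrix.

**Proposition C.1 (A flat observable on one segment).** *For large $D$, the observable*
$$A=W^\dagger\big(X\otimes H^{\otimes s}\otimes Z^{\otimes s/b}\big)W$$
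*is $(r,2^{-(1-8/b)\xi})$-flat for the normalized inner product.*

*Proof.* The nonzero entries of $A$ lie in $2^{\xi-s}$ blocks, indexed by $(z,\alpha)$:
$$\langle z,y,\alpha|A|{-z},y',\alpha\rangle=\pm2^{-s/2}\,e^{-i\Psi(z,y,\alpha)}\,e^{i\Psi(-z,y',\alpha)}.$$
The signs are deterministic and can be absorbed into the test operator $O$. The two phase vectors are independent. By Proposition B.2 and Lemma 4.2, the contribution of one block to $\operatorname{Tr}(O^\dagger A)$ has $L^r$ norm at most $2^{-s/2}\kappa_0^2$ times the Frobenius norm of the corresponding block of $O$.

Sum over the blocks, using the triangle inequality and Cauchy–Schwarz. Since $\|O\|_F=2^{\xi/2}\|O\|_2$, we get
$$\|\langle O,A\rangle\|_{L^r}\le2^{-\xi}\,2^{-s/2}\kappa_0^2\,2^{(\xi-s)/2}\,2^{\xi/2}\|O\|_2=2^{2-(1-6/b)s}\|O\|_2 .$$
Finally, $(1-8/b)\xi\le(1-7/b)s+1$, which gives the claim for large $s$. ∎

**Proof of the lower bound in Theorem 2.1(1).** Choose $b$ with $(3d+8)/b\le1/2-\beta$, and choose $u\ge\max(2b+2,2Cd)$. Put $L_1=\lfloor L/b\rfloor$ and $D=\lfloor L_1/2\rfloor$. Since $L\le n^C$, we have $l^{1/d}\ge L^{1/(Cd)}$. Hence $\xi=o(l^{1/d})$.

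Work backward from the measurement through the last $L-L_1-1$ layers. Whenever a gate meets the current support in exactly one qubit, choose a CNOT that extends $Z$ to both qubits. Choose the identity elsewhere. This produces a product of $Z$ operators on a cube of side at least $(1-2/b)l^{1/d}$.

Cut each row of this cube along the first axis into segments, leaving fewer than $\xi$ qubits of the row unused. The segments cover at least $(1-3d/b)l$ qubits. Both $X$ and $H$ are conjugate to $Z$. One layer of single-qubit gates therefore turns the observable on each segment into $X\otimes H^{\otimes s}\otimes Z^{\otimes s/b}$.

In the remaining $L_1$ layers, apply an independent copy of $W$ to each segment. These copies fit, because one nearest-neighbor layer on a line takes at most two checkerboard layers.

The target is now a tensor product of independent copies of $A$ and one fixed unit vector. By Proposition C.1 and Lemma 4.2, it is $(r,\kappa)$-flat with
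$$\kappa\le2^{-(1-8/b)(1-3d/b)l}\le2^{-(1/2+\beta)l},\qquad r=\Omega(L\log L).$$
For $\tau\ge2^{-2\beta l}$, Lemma 4.1 applies with
$$\delta=(\kappa/\tau)^r\le2^{-(1/2-\beta)lr}=\exp(-\Omega(V\log V)),$$
since $\log V=\Theta(\log L)$. ∎

**Proof of the lower bound in Theorem 2.2.** Write a query as $\chi(x,\sigma)=g_0(x)+\sigma g(x)$, where $|g|\le1$. Its mean is a known constant plus $\langle g,f\rangle=\mathbb E_x[g(x)f(x)]$. It therefore suffices to apply Lemma 4.1 to $f$.

Take $b=16$, $u$ as above, and $D=\lfloor L/6\rfloor$. Place $B$ segments in the rows of a cube around the origin, whose side is a small constant multiple of $l^{1/d}$. Then $Bs=\Omega(l)$. Let $X_{\rm ctrl}$ be the product of $X$ over all control qubits.

There is a CNOT circuit $E_0$ with $E_0X_0E_0^\dagger=X_{\rm ctrl}$. It spreads $X_0$ over the cube, and then clears the other qubits along the rows in depth $O(\xi)$. Put $E=E_0H_0$, where $H_0$ is a Hadamard gate at the origin, so that $EZ_0E^\dagger=X_{\rm ctrl}$. If the cube is small enough, each of $E$ and $E^\dagger$ fits in $L/3$ layers. Take
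$$U=E^\dagger(W_1\otimes\dots\otimes W_B)E,$$
where the $W_a$ are independent copies of $W$.

For a basis input, $E|x\rangle=(|z,y,\alpha\rangle\pm|{-z},y,\alpha\rangle)/\sqrt2$. Here $z$ lists all controls, $y$ all data bits, and $\alpha$ all other bits. The correspondence $x\leftrightarrow(\pm,\{z,-z\},y,\alpha)$ is a bijection, and
$$f(x)=\pm\cos\Theta(x),\qquad\Theta=\sum_{a=1}^B\big[\Psi_a(z_a,y_a,\alpha_a)-\Psi_a(-z_a,y_a,\alpha_a)\big].$$

For fixed $z$ and $\alpha$, the brackets are independent copies of $\Phi$. Apply Proposition B.2 and Lemma 4.2 to the sum over $y$, and then average over the other variables. For every $g$ with $\mathbb E_x|g|^2\le1$, this gives
$$\big\|\mathbb E_x[g\,e^{i\Theta}]\big\|_{L^r}\le2^{-Bs/2}\kappa_0^B\le2^{-Bs/4}.$$
So $f$ is $(r,2^{-Bs/4})$-flat.

The same bound holds with $2\Theta$ in place of $\Theta$. Taking $g=1$ shows that $\|f\|^2=\frac12+\frac12\mathbb E_x\cos2\Theta\ge0.4$ with probability $1-o(1)$. For $\tau\ge2^{-Bs/8}$, Lemma 4.1 now applies with $\delta=2^{-Bsr/8}=\exp(-\Omega(V\log V))$. ∎

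## D Haar Random Circuits

We prove Theorem 2.3. Number the layers backward from the measurement, and let $M_t$ be the observable after $t$ layers. Each layer acts within disjoint *cells* of shape $2\times\dots\times2$. Group the last $2T$ layers in this numbering into $T=\lfloor L/4\rfloor$ consecutive pairs. Let $\mathcal W_j$ denote conjugation by the $j$th pair.

Put $w=\lceil\log_2^2L\rceil$. Inside the region $|x|_\infty\le L/20$, choose $B=\Theta((L/w)^d)$ disjoint cubic *patches* of side $4w$. Choose them to be unions of cells of the first layer of each pair. Each patch has $\nu=(4w)^d$ qubits. Let $\Pi$ project onto the span of the Pauli strings that are nontrivial on every patch.

### D.1 The Observable Reaches Every Patch

**Lemma D.1.** *For $L/2\le t\le L$, we have $\mathbb E\|(1-\Pi)M_t\|_2^2\le3dB2^{-w}$.*

*Proof.* The mean squared Pauli coefficients evolve as a Markov chain [22]. By Schur orthogonality, a gate with nonidentity input outputs a uniformly random nonidentity two-qubit Pauli. A specified output site is then nontrivial with probability $4/5$. If it is trivial, the other site is nontrivial.

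Fix a central site $x$ of a patch. Follow one nontrivial site through the circuit, always taking the output nearer to $x$ when that output is nontrivial. Along axis $i$, the midpoints of the gates visited form a walk with steps $\pm1$, directed toward $x_i$ with probability $4/5$.

Let $\Delta_t+1/2$ be the distance from $x_i$ to the midpoint of the next such gate after $t$ layers. Then $\Delta_0\le L/20$, and
$$\mathbb E\,2^{\Delta_{t+1}}\le\tfrac45\,\mathbb E\,2^{\Delta_t}+\tfrac25 .$$
Thus $\mathbb E\,2^{\Delta_t}\le3$ for $t\ge L/2$. By Markov's inequality, the followed site lies outside the patch with probability at most $3d2^{-w}$. Sum over the patches. ∎

Define $\widetilde M_0=M_{L-2T}$ and $\widetilde M_j=\mathcal W_j\Pi\widetilde M_{j-1}$. By induction,
$$\|M-\widetilde M_T\|_2\le\sum_{j<T}\|(1-\Pi)M_{L-2T+2j}\|_2 .$$
Since $\tau\ge L^{-C}$, the event $G=\{\|M-\widetilde M_T\|_2\le\tau/2\}$ has probability $1-o(1)$.

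### D.2 Contraction of Moments

Put $p=2L$ and $K=\mathbb E\,\mathcal W_j^{\otimes p}$. On the $p$th tensor power of operator space, let $P_a$ be the Haar twirl over patch $a$. The $P_a$ are commuting orthogonal projectors. Let $R$ project onto the joint eigenspaces in which at least $B/2$ of them equal one.

**Lemma D.2.** $\|K(1-R)\|\le\exp(-\Omega(B\nu^{-9}))$.

*Proof.* Call a gate *internal* if its cell lies in a patch. All other gates of a pair can be commuted past the internal ones. Hence $K=K'\prod_aK_a$, where $\|K'\|\le1$. Each $K_a$ is a product of at most $d\nu$ two-qubit Haar twirls, on edges that connect patch $a$. In particular, $K_a$ commutes with $P_a$.

We bound $K_a$ by a standard comparison argument. Let $v$ be a unit vector with $P_av=0$ and $\|K_av\|^2=1-\eta$. Its successive projections $v_i$ satisfy $\sum_i\|v_i-v_{i-1}\|^2=\eta$, so $\|v-v_i\|\le\sqrt{d\nu\eta}$. The vector $v_i$ is fixed by every unitary on the $i$th edge. Such a unitary therefore moves $v$ by at most $2\sqrt{d\nu\eta}$.

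Using swaps, any two-qubit unitary in the patch is a product of at most $2\nu$ edge unitaries. So it moves $v$ by at most $4\nu\sqrt{d\nu\eta}$.

By [12, Theorem 1.5], for $p\le c2^{\nu/2}$ with $c$ an absolute constant, the $p$th moment operator of a Haar random gate on a uniformly random pair is within $1-\Omega(\nu^{-3})$ of $P_a$ in operator norm. This average moves $v$ by $\Omega(\nu^{-3})$. Therefore $\eta=\Omega(\nu^{-9})$.

In each joint eigenspace in the range of $1-R$, more than $B/2$ of the $P_a$ vanish. Multiplying the corresponding contractions proves the lemma. ∎

**Lemma D.3.** *If $\Pi A=A$ and $\|A\|_2\le1$, then $\|RA^{\otimes p}\|\le\exp(-\Omega(V))$.*

*Proof.* By Schur–Weyl duality, the range of $P_a$ is spanned by the operators $\pi$ that permute the $p$ copies of patch $a$. These are unit vectors. Their Gram matrix has off-diagonal row sums $\prod_{j<p}(1+j2^{-\nu})-1\le1/2$. Hence $P_a\preceq2\sum_\pi|\pi\rangle\langle\pi|$.

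Fix a set $S$ of patches and a permutation $\pi_a$ for each $a\in S$. Consider the partial inner product of $\bigotimes_{a\in S}\pi_a$ with $A^{\otimes p}$. It vanishes if some $\pi_a$ has a fixed point, because $A$ has zero partial trace over every patch.

Otherwise, it equals $2^{-\nu p|S|}$ times a contraction of $p$ copies of $A$ in which no copy is joined to itself. Contract the copies one at a time, applying Cauchy–Schwarz at each step. This bounds the Frobenius norm of the contraction by $\|A\|_F^p$. In normalized norms, the partial inner product is therefore at most $2^{-\nu p|S|/2}$. Writing $P_S=\prod_{a\in S}P_a$, we obtain
$$\|P_SA^{\otimes p}\|^2\le(2\,p!\,2^{-\nu p})^{|S|}\le2^{-\nu p|S|/2}.$$
Since $R\preceq\sum_{|S|=\lceil B/2\rceil}P_S$, it follows that $\|RA^{\otimes p}\|^2\le2^{B-\nu pB/4}$. Finally, $\nu pB=\Theta(V)$. ∎

**Proof of Theorem 2.3.** Let $v_j=\mathbb E\,\widetilde M_j^{\otimes p}$, so that $v_j=K\,\mathbb E(\Pi\widetilde M_{j-1})^{\otimes p}$. Insert $1=(1-R)+R$ after $K$. Lemmas D.2 and D.3 give
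$$\|v_j\|\le e^{-\Omega(B\nu^{-9})}\|v_{j-1}\|+e^{-\Omega(V)} .$$
Iterating yields $\|v_T\|\le\exp(-\Omega(V/\nu^{10}))$.

Let $O$ be Hermitian with $\|O\|_2\le1$. Since $p$ is even,
$$\Pr[G\text{ and }|\langle O,M\rangle|>\tau]\le(2/\tau)^p\,\mathbb E\langle O,\widetilde M_T\rangle^p\le(2/\tau)^p\|v_T\| .$$
The prefactor is $\exp(O(L\log L))$, while $V\ge L^2$ and $\nu^{10}=O(\log^{20d}V)$. So Lemma 4.1 applies with $\delta=\exp(-\Omega(V/\log^{20d}V))$. ∎

## E Other Variational Function Classes

**Proof of Theorem 2.4.** In part 1, the targets are tensor products of $n$ unit vectors in the real span of $X,Y,Z$. In part 3, up to a global phase, they are tensor products of $n$ unit vectors in the real span of $I,iX,iY,iZ$. So the factors lie on the sphere $S^e$, with $e=2$ and $e=3$ respectively.

A uniform point $a\in S^e$ satisfies $\mathbb E|\langle c,a\rangle|^r\le C_2r^{-e/2}\|c\|^r$ for an absolute constant $C_2$. This follows by integrating against the density of one coordinate, which is proportional to $(1-t^2)^{(e-2)/2}$.

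Take independent uniform factors and $r=n/\ln(1/\tau)=n^{1-o(1)}$. Lemma 4.2 and Markov's inequality give
$$\delta\le\tau^{-r}(C_2r^{-e/2})^n=n^{-(e/2-o(1))n}.$$
Lemma 4.1 gives the lower bounds.

Conversely, round each factor to accuracy $1/(20\sqrt n)$, and round the global phase in part 3 to accuracy $1/20$. Inner products multiply, so the rounded target has overlap at least $1-1/200$ with the original. This net has size $O(n)^{en/2}$, and grid search gives the upper bounds.

The class in part 2 contains the class in part 1: use a binary tree of CNOTs, and absorb the single-qubit gates into the first layer. Its light cones contain fewer than $2n$ gates, in one of $n^{O(n)}$ layouts. It therefore has a $1/10$-net of size $n^{O(n)}$. ∎

**Proof of Theorem 2.5.** Let $n=2^h$. The circuit has fewer than $2n$ gates, of which at most $h$ are distinct. Rounding each to accuracy $1/(40n)$ gives a $1/10$-net of size $n^{O(\log n)}$. This proves the upper bound.

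For the lower bound, work backward from the measurement. Each level then inserts a fresh qubit between any two neighbors and conjugates the observable. Choosing the shared gate $\sqrt H\otimes\sqrt H$ applies $H$ to every qubit, since each qubit meets two gates. Call this a Hadamard level.

Use an identity level and then a Hadamard level, so that the observable becomes a single $X$. Next, repeat the sequence (identity level, CZ level, Hadamard level) $\lfloor h/6\rfloor$ times. In each repetition, the identity level separates the existing letters. The CZ level gives each $X$ two neighbors carrying $Z$, shared with no other $X$. The Hadamard level turns these into $X$ letters. We obtain a Pauli string $P$, with no $Y$ letters and with $N\ge2^{\lfloor h/6\rfloor}$ letters equal to $X$.

Apply one more identity level. At the remaining $h'\ge h/2-3$ levels, use the gates $\exp(i\theta_jZ\otimes Z/2)$ with independent uniform angles $\theta_j\in[0,2\pi)$. These gates commute with one another, so
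$$M=P\exp\Big(i\sum_{j=1}^{h'}\theta_jS_j\Big).$$
Here $S_j$ is the sum of $Z\otimes Z$ over the $2N$ edges of level $j$ that meet an $X$ of $P$.

Each of these edges has an endpoint belonging to no other such edge, at any level. Under the normalized trace, the $S_j$ are therefore independent sums of $2N$ uniform signs. Their joint spectral projectors $\Pi_\lambda$ thus satisfy $\|\Pi_\lambda\|_2^2\le(2N+1)^{-h'/2}$.

Now $M=\sum_\lambda e^{i\theta\cdot\lambda}P\Pi_\lambda$, and the operators $P\Pi_\lambda$ are orthogonal. For $\|O\|_2\le1$, Parseval's identity and Bessel's inequality give
$$\mathbb E|\langle O,M\rangle|^2=\sum_\lambda|\langle O,P\Pi_\lambda\rangle|^2\le(2N+1)^{-h'/2}=n^{-\Omega(\log n)}.$$
For $\tau\ge n^{-c\log n}$ with $c$ small enough, Lemma 4.1 applies with $\delta=n^{-\Omega(\log n)}$. ∎
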